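# Efficiency of the KLM test without a rank condition: algebraic and analytic moment conditions away from critical sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Kleibergen (2005) LM (KLM) test of the full parameter vector in GMM, with i.i.d. data, a fixed number of moments and bounded kurtosis, but without any identification or rank condition. For moments that are linear in a finite vector of data and semialgebraic in the parameters, we prove that each distribution has at most $M$ critical sample sizes, where $M$ depends only on the model. Whenever the ratios of the sample size to these values tend to zero or infinity, the KLM statistic retains the entire local noncentrality parameter of the Anderson-Rubin statistic, with at most one degree of freedom per parameter. This covers every fixed distribution, whatever its order of identification, and for fixed distributions it extends to analytic moments. For a scalar parameter, the KLM test is then asymptotically most powerful among locally unbiased tests that are valid under the moment conditions. In the homoskedastic panel autoregression near a unit root, we show that the system moments generally have a critical sample size of the order of the variance of the initial observations.

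JEL codes: C12, C23, C26

## 1 Introduction

The efficiency theory of the Generalized Method of Moments (GMM) rests on a Jacobian of full rank. With $k$ moments and $p$ parameters, the GMM Anderson-Rubin (GMM-AR) statistic of Stock and Wright (2000) has a noncentral $\chi^2$ limit with $k$ degrees of freedom under local alternatives. The rank condition implies that the KLM statistic has the same noncentrality parameter with only $p$ degrees of freedom. The KLM test is designed to control size without this condition, but its efficiency is usually proved under it.

The rank condition fails in persistent dynamic panels and in tests for common conditionally heteroskedastic factors, see Dovonon and Renault (2013). Bun and Kleibergen (2021) analyze the panel autoregression near a unit root when the variance of the initial observations diverges. The parameter is then identified only at second order, and some sample moments diverge. They find that the KLM test nevertheless has the power of the best infeasible combination of the remaining moments. They note that optimality is hard to establish because identification depends on the initial observations, and they leave models with several endogenous regressors open.

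We show that their finding is a case of a general theorem. Suppose that the moments are linear in a finite vector of data and semialgebraic, for example polynomial, in the parameters. Every distribution then has a finite set of *critical sample sizes*, and the number of these is bounded by a constant of the model. Under a kurtosis bound, the local power of the KLM test is asymptotically at least the classical one when the sample size is far from these values on a logarithmic scale. The Jacobian may have any rank, identification may be of any order, the identified set may be a continuum, and the covariance matrix of the moments may be arbitrarily ill conditioned.

Weak identification can thus cause a given loss of local power only over a bounded number of orders of magnitude of the sample size, uniformly over distributions. Sequences like those of Staiger and Stock (1997) keep the sample size within such a range. A fixed distribution eventually leaves all of them behind, and in that case we also cover analytic moment conditions.

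For a scalar parameter we prove two optimality results. In the spirit of Chamberlain (1987), the competitors are all procedures that are valid whenever the moment conditions hold. First, away from the critical sample sizes no locally unbiased test has higher limiting power. Second, at a fixed distribution, the expected length of any 95% confidence set is asymptotically at least 0.849 times that of the KLM set. Here lengths are measured within a compact interval, and values with a very large GMM-AR statistic are removed from the KLM set. The constant is the one known for regular problems, see Pratt (1961) and Armstrong and Kolesár (2018).

The closest results concern particular singularities. Besides Bun and Kleibergen (2021), Dovonon *et al.* (2020) derive local power under second order identification, and Kruiniger (2026) obtains a power envelope for a quasi-likelihood score test in the panel autoregression. Dovonon *et al.* (2022) give efficiency bounds for estimators under mixed identification strength. Lee (2024) derives power bounds that allow for a singular information matrix, which are trivial in the directions where it vanishes. Under weak instruments, Andrews *et al.* (2006) treat optimal testing with homoskedastic errors, and Moreira *et al.* (2026) show that the KLM test can lose almost all power with heteroskedastic errors. Our results limit where such failures can occur.

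From Bun and Kleibergen (2021) we take the device of letting the hypothesized value drift. Our main proof selects a worst point on each level set of a function and bounds the length of the resulting curve. This idea comes from work on gradient inequalities, see Kurdyka (1998) and D'Acunto and Kurdyka (2005). That secants approach tangent spaces at a fixed singular point goes back to Whitney (1965). Drton (2009) and Watanabe (2009) apply related geometry to likelihood inference.

Section 2 defines the tests, and Section 3 proves the existence of the critical sample sizes. Section 4 contains the results on power and confidence sets. Section 5 applies them to dynamic panels, and Section 6 concludes. Proofs are in the Appendix. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_s$ for the $L^s$ norm, $\partial_v$ for the derivative with respect to $\theta$ in direction $v$, and $\Pi_H$ for the orthogonal projection on the column space of $H$. The distribution $\chi^2(\delta,\rho)$ has noncentrality $\delta$ and $\rho$ degrees of freedom, $\Phi$ is the standard normal distribution function, and $c_\alpha=\Phi^{-1}(1-\alpha)$.

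## 2 Identification robust GMM inference

### 2.1 Model and moment conditions

The $N$ observations are i.i.d. with distribution $P$. The $k$-dimensional moment function $f_i(\theta)$ is continuously differentiable on an open set $\Theta\subset\mathbb R^p$, with $k\times p$ derivative $q_i(\theta)$. Let
$$\mu(\theta)=Ef_i(\theta),\qquad V(\theta)=\operatorname{var}f_i(\theta),\qquad \Theta_P=\{\theta\in\Theta:V(\theta)\text{ is nonsingular}\}.$$
On $\Theta_P$ we put $|a|_V=(a'V(\theta)^{-1}a)^{1/2}$ and $r(\theta)=|\mu(\theta)|_V$.

We test $\mathrm H_0:\mu(\theta_N)=0$ when the data come from $P_N$, and always take $\theta_N\in\Theta_{P_N}$. The distance from the null hypothesis is measured by
$$\delta_N=N\,r(\theta_N)^2 .$$
Local alternatives are those for which $\delta_N$ is bounded. This definition needs neither a unique true value nor a rate of convergence.

### 2.2 Identification robust GMM tests

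Let $f_N$ and $q_N$ be the sample averages of $f_i$ and $q_i$, and $\hat V$ the centered sample covariance matrix of $f_i$. The $k\times p$ matrix $\hat D_N$ is defined by
$$\hat D_Nv=q_Nv-\widehat{\operatorname{cov}}(q_iv,f_i)\hat V^{-1}f_N,\qquad v\in\mathbb R^p.$$
The two statistics are
$$\text{GMM-AR}=Nf_N'\hat V^{-1}f_N,\qquad \text{KLM}=Nf_N'\hat V^{-1/2}\,\Pi_{\hat V^{-1/2}\hat D_N}\hat V^{-1/2}f_N .$$

The KLM test rejects when KLM exceeds the $1-\alpha$ quantile of $\chi^2(0,\hat\rho)$, with $\hat\rho=\operatorname{rank}\hat D_N$. For $\hat\rho=p$ this is the test of Kleibergen (2005). By convention, it rejects with probability $\alpha$ when $\hat\rho=0$, and it rejects when $\hat V$ is singular.

Let $G_\rho(\delta)$ be the probability that a $\chi^2(\delta,\rho)$ variable exceeds the $1-\alpha$ quantile of $\chi^2(0,\rho)$. It decreases in $\rho$, see Das Gupta and Perlman (1974). The local power of the GMM-AR test is $G_k(\delta)$. That of the efficient Wald test under the classical conditions is $G_p(\delta)$.

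## 3 Identification at different sample sizes

**Assumption 1.** *There is a constant $K$ such that, for all $N$ and $\theta\in\Theta_{P_N}$, every linear combination $\xi$ of the elements of $f_i(\theta)$ and $q_i(\theta)$ satisfies $E(\xi-E\xi)^4\le K(\operatorname{var}\xi)^2<\infty$ under $P_N$.*

**Assumption 2.** *One of the following holds.*

**a.** *(Algebraic moments.) $f_i(\theta)=A(\theta)'z_i$, where $z_i$ is an $n$-dimensional function of observation $i$ with finite variance, and $\Theta$ and the continuously differentiable matrix function $A$ are semialgebraic.*

**b.** *(Analytic moments.) $P_N=P$ is fixed, $\Theta$ is bounded and semialgebraic, and $V(\theta)$ is nonsingular on its closure. The function $f_i$ extends holomorphically to a nonrandom complex neighborhood of this closure, on which it is bounded by a variable with a finite fourth moment.*

Assumption 1 bounds kurtosis and does not restrict means or eigenvalues. A set is semialgebraic if it is a finite union of sets described by finitely many polynomial equalities and inequalities. A function is semialgebraic if its graph is. Since $z_i$ may contain a constant, Assumption 2a covers all moments that are polynomial in $\theta$. Examples are linear instrumental variables regressions, linear dynamic panels and factor models. Assumption 2b allows for nonlinear models such as consumption Euler equations.

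Two population quantities govern the results. For $v\in\mathbb R^p$, let $\Lambda_v=\operatorname{cov}(q_iv,f_i)V^{-1}$ and write
$$q_iv=Dv+\Lambda_vf_i+\tilde q_{iv},\qquad Dv=E(q_iv)-\Lambda_v\mu. \tag{1}$$
The residual $\tilde q_{iv}$ has mean zero and is uncorrelated with $f_i$. The matrix $D$ is the population counterpart of $\hat D_N$. Let also
$$W_i(\theta)=\mu(\theta)'V(\theta)^{-1}(f_i(\theta)-\mu(\theta)),$$
so that $\|W_i(\theta)\|_2=r(\theta)$. When $r(\theta)>0$, define
$$\eta(\theta)=\inf_{v\in\mathbb R^p}\left\{\frac{|\mu-Dv|_V}{r(\theta)}+\big(E|\tilde q_{iv}|_V^2\big)^{1/2}\right\},\qquad 
\zeta(\theta)=\sup_{\frac12\le t\le2}\ \inf_{\theta^*\in\Theta_P}\frac{\|W_i(\theta^*)-tW_i(\theta)\|_2}{r(\theta)}.$$

A small $\eta$ means that the violation $\mu$ of the moment conditions is close to a combination of the columns of $D$, and that this combination is estimated precisely. A small $\zeta$ means that other parameter values generate the same kind of violation at larger and smaller magnitudes.

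In a regular model, $\eta$ is small near the true value $\theta_0$ because we can take $v=\theta-\theta_0$. If $\mu$ is homogeneous of degree $j$ around $\theta_0$, Euler's identity suggests $v=(\theta-\theta_0)/j$. The next theorem supplies a suitable $v$ without such structure. For $x>0$ and a finite set $\mathcal N\subset(0,\infty)$, let
$$\operatorname{gap}(x,\mathcal N)=\min_{y\in\mathcal N}\max(x/y,\ y/x).$$

**Theorem 1 (Representation Theorem).** *Under Assumption 2a there are positive constants $M$, $C$ and $\gamma$, which depend only on $A$ and $\Theta$, with the following property. Every $P$ has a set $\mathcal N(P)\subset(0,\infty)$, which contains 1 and has at most $M$ elements, such that*
$$\eta(\theta)+\zeta(\theta)\le C\operatorname{gap}\big(r(\theta)^{-2},\mathcal N(P)\big)^{-\gamma}\quad\text{for all }\theta\in\Theta_P\text{ with }r(\theta)>0. \tag{2}$$
*Under Assumption 2b the same holds with constants that also depend on $P$.*

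**Proof.** See the Appendix. ∎

We call the elements of $\mathcal N(P)$ critical sample sizes, because $r(\theta)^{-2}$ is the sample size at which a false value $\theta$ starts to be detectable. The set is not unique, and we fix one choice. Its elements move with $P$, but under Assumption 2a the bound on their number and the constants in (2) do not.

## 4 KLM test and efficiency

### 4.1 Largest rejection frequencies

Fix the hypothesized values $\theta_N$. A sequence of tests is *valid* if the upper limit of its rejection probability is at most $\alpha$ under every sequence of distributions that satisfies Assumption 1 and $\mathrm H_0$. It is *locally unbiased* if the lower limit is at least $\alpha$ under every sequence that satisfies Assumption 1, has bounded $\delta_N$, and satisfies the moment conditions at some parameter value. Unbiasedness is thus required only against correctly specified alternatives. The tests may use the data in any way.

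**Theorem 2.** *Let Assumption 1 hold and $\delta_N\to\delta\in(0,\infty)$.*

**a.** *The upper limit of the power of a valid test is at most $\Phi(\sqrt\delta-c_\alpha)$.*

**b.** *If $\zeta(\theta_N)\to0$, the upper limit of the power of a valid and locally unbiased test is at most $G_1(\delta)$.*

**Proof.** See the Appendix. ∎

The bounds are attained by the one-sided and two-sided $t$-tests based on the single moment $\mu'V^{-1}f_i(\theta_N)$. These tests are infeasible, since their weights depend on $P_N$.

### 4.2 Large sample behavior of the KLM test

Andrews and Guggenberger (2017) establish the size of the KLM test under eigenvalue restrictions on the covariance matrices of the moments and their derivatives. Our sequences need not satisfy these restrictions, so we use the kurtosis bound in their place.

**Theorem 3.** *Under Assumption 1, the rejection probability of the KLM test tends to $\alpha$ if $\delta_N\to0$, and its lower limit is at least $\alpha$ if $\delta_N$ is bounded. The test is therefore valid and locally unbiased.*

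**Proof.** See the Appendix. ∎

We can now state the main result.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\delta_N\to\delta\in(0,\infty)$, and suppose that*
$$\operatorname{gap}(N,\mathcal N(P_N))\to\infty, \tag{3}$$
*which is always so when $P_N$ does not depend on $N$.*

**a.** *There are nonrandom $\rho_N\in\{1,\dots,p\}$ with $\Pr(\hat\rho=\rho_N)\to1$. Along any subsequence with $\rho_N=\rho$,*
$$\text{KLM}\underset{d}{\to}\chi^2(\delta,\rho),\qquad \text{GMM-AR}-\text{KLM}\underset{d}{\to}\chi^2(0,k-\rho),$$
*jointly and with independent limits. The power of the KLM test is $G_{\rho_N}(\delta)+o(1)\ge G_p(\delta)+o(1)$.*

**b.** *There are nonrandom vectors $v_N$, and distributions $Q_N$ satisfying Assumption 1 and $\mathrm H_0$, such that the sample log likelihood ratio of $P_N$ to $Q_N$ equals*
$$N\,v_N'\hat D_N'\hat V^{-1}f_N-\delta/2+o_p(1).$$

**c.** *If $p=1$, the power of the KLM test tends to $G_1(\delta)$. No valid and locally unbiased test has a larger limiting power.*

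**Proof.** See the Appendix. ∎

Part a says that the directions which the KLM statistic discards are pure noise. The distributions $Q_N$ in part b are the least favorable ones behind Theorem 2a. The score of the continuous updating objective function thus contains the optimal test statistic, as it does in a regular model.

The uniformity in Theorem 4 can also be stated without sequences.

**Corollary 1.** *Let Assumption 2a hold. For all positive $K$, $\bar\delta$ and $\varepsilon$ there is an $R<\infty$ with the following property. Let $P$ be any distribution that satisfies the kurtosis bound with constant $K$, and let $N$ lie outside the at most $M$ intervals $[y/R,\,Ry]$, $y\in\mathcal N(P)$. Then the KLM test rejects each $\theta\in\Theta_P$ with $Nr(\theta)^2\le\bar\delta$ with probability at least $G_p(Nr(\theta)^2)-\varepsilon$.*

Smoothness cannot replace Assumption 2. Take $z_i\sim N(0,I_2)$ and
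$$f_i(\theta)=z_i-\exp(-\theta^{-2})\big(\cos\theta^{-4},\ \sin\theta^{-4}\big)',\qquad f_i(0)=z_i .$$
These moments are infinitely differentiable and identify $\theta_0=0$. Here $\hat D_N$ is nonrandom, and its angle with $\mu(\theta)$ tends to a right angle as $\theta\to0$. The local power of the KLM test therefore equals $\alpha$ for every $\delta$.

### 4.3 Confidence sets

The KLM statistic vanishes at every stationary point of the GMM-AR statistic, including distant maxima. Kleibergen (2005) therefore combines it with a second statistic. In the same spirit, we use
$$\mathrm{CS}_N=\{\theta:\text{the KLM test does not reject }\theta\text{ and GMM-AR}(\theta)\le\sqrt N\}.$$
A confidence set is valid if it defines a valid test for every sequence $\theta_N$. The set $\mathrm{CS}_N$ is valid by Theorem 3, since GMM-AR is $O_p(1)$ under $\mathrm H_0$.

**Theorem 5.** *Fix $P$. Let Assumption 2a hold with $E|z_i|^4<\infty$, or let Assumption 2b hold.*

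**a.** *Uniformly over $\theta\in\Theta_P$, $\ \Pr(\theta\in\mathrm{CS}_N)\le1-G_p(Nr(\theta)^2)+o(1)$.*

**b.** *Let $p=1$, and let $I\subset\Theta_P$ be a compact interval of positive length that contains a solution of $\mu(\theta)=0$. Every valid, jointly measurable confidence set $\mathrm C_N$ satisfies*
$$\liminf_{N\to\infty}\frac{E\operatorname{length}(\mathrm C_N\cap I)}{E\operatorname{length}(\mathrm{CS}_N\cap I)}\ \ge\ \frac{(1-\alpha)c_\alpha+\Phi'(c_\alpha)}{c_{\alpha/2}} .$$

**Proof.** See the Appendix. ∎

The bound is about 0.85 for $\alpha=0.05$. Part b does not impose unbiasedness, and the competitor may be designed to be short at this particular $P$. The set $\mathrm{CS}_N$ uses no knowledge of $P$ or of the order of identification.

## 5 Dynamic panel data models

Consider a linear dynamic panel with a fixed number $T$ of periods, and any number of lags and endogenous regressors. Let $Y_i$ stack all observations on individual $i$. The difference (Dif) moments of Arellano and Bond (1991), the level (Lev) moments of Arellano and Bover (1995) and Blundell and Bond (1998), and the nonlinear (NL) moments of Ahn and Schmidt (1995) are polynomial in the coefficients and linear in $Y_iY_i'$. They satisfy Assumption 2a.

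Call $\nu_i$ a vector of *regular shocks* if it has a fixed number of independent components with mean zero, variance one and bounded eighth moments, whose squares have variances bounded away from zero. The distinct elements of $\nu_i\nu_i'$ are then uncorrelated, with bounded fourth moments and variances bounded away from zero. Their linear combinations thus have bounded kurtosis, which gives the following result.

**Corollary 2.** *Let $Y_i=L_N\nu_i$, with regular shocks $\nu_i$ and arbitrary nonrandom matrices $L_N$. Every selection of Dif, Lev and NL moments satisfies Assumptions 1 and 2a. Theorems 3 and 4 and Corollary 1 therefore apply to joint tests on all coefficients, with constants that do not depend on $L_N$.*

The matrix $L_N$ contains the autoregressive roots, the feedback to the regressors, and the variances of the individual effects and initial observations. None of these is restricted.

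We next locate the loss of power in the setting of Bun and Kleibergen (2021),
$$y_{it}=c_i+\theta_{0,N}\,y_{it-1}+u_{it},\qquad t=2,\dots,T.$$
The Ahn-Schmidt (AS) moments combine Dif and NL, and the system (Sys) moments combine Dif and Lev.

**Assumption 3.**

**a.** *$y_{i1}=m_i+u_{i1}$ and $c_i=(1-\theta_{0,N})m_i$, where $m_i,u_{i1},\dots,u_{iT}$ are multiples of distinct components of a vector of regular shocks.*

**b.** *$\operatorname{var}(u_{it})=1$ for $t\ge2$, $\ \tau_N^2=\operatorname{var}(y_{i1})>0$, $\ 0\le1-\theta_{0,N}=o(N^{-1/2})$ and $(1-\theta_{0,N})\operatorname{var}(u_{i1})\to d_2<\infty$.*

This is their homoskedastic setting, with a normalized error variance, stronger moment conditions, and no restriction on the size of $\tau_N$.

**Theorem 6.** *Let Assumption 3 hold with $T\ge4$, and put $\delta_T(e)=e^4T(T-1)(T-2)(T-3)/36$.*

**a.** *The conclusions of Theorem 4 hold for every $\theta_N\to1$ with $\delta_N\to\delta\in(0,\infty)$ in each of the following cases:*

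1. *the AS moments are used;*
2. *the Sys moments are used and $N/\tau_N^2\to0$;*
3. *the Sys moments are used, $N/\tau_N^2\to\infty$ and $d_2\neq1$.*

*In cases 1 and 2, $\theta_N=1+eN^{-1/4}$ gives $\delta=\delta_T(e)$.*

**b.** *If the Sys moments are used, $N/\tau_N^2\to\ell\in(0,\infty)$ and $\theta_N=1+eN^{-1/4}$ with $e\ne0$, then*
$$\delta_N\to\delta_T(e)+(T-1)(1-d_2)^2\ell,\qquad\text{whereas}\qquad\text{KLM}\underset{d}{\to}\chi^2(\delta_T(e),1).$$

**Proof.** See the Appendix. ∎

Case 2 is the case studied in Theorem 6 of Bun and Kleibergen (2021). The limit of their power curve is thus the envelope of all valid and locally unbiased tests. Part b is the boundary between their two asymptotic regimes, which they do not analyze. Unless $d_2=1$, the KLM test misses the information in the Lev moments there. Hence $\tau_N^2$ is, up to a bounded factor, a critical sample size, and condition (3) cannot be dropped.

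## 6 Conclusions

For algebraic moment conditions with bounded kurtosis, the KLM test has at least its classical local power without any rank condition, except near a bounded number of sample sizes for each distribution. For a fixed distribution there is no asymptotic exception, and analytic moments are covered as well. With a scalar parameter, this power is the largest that a valid and locally unbiased test can have.

The results have several limits. For $p>1$ we establish the classical power curve and the likelihood ratio expansion, but we do not claim that the KLM test is optimal at each singular point. Our argument does not give explicit constants. Tests that exploit assumptions beyond the moment conditions can be more powerful. Tests on subsets of the parameters, and optimal tests at the critical sample sizes, are not covered.

## Appendix. Proofs

The constant $C$ may change from line to line. All arguments also apply along subsequences of sample sizes.

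**Tame sets.** We call a set *tame* if it is globally subanalytic, and a map tame if its graph is. Semialgebraic sets are tame. So is the restriction to a bounded semialgebraic set of a function that is analytic near its closure. We use the following facts, see van den Dries and Miller (1996).

- **(T1)** A set defined from tame sets by finitely many logical operations and quantifiers over real variables is tame. In particular, derivatives, suprema and infima of tame functions are tame where they are finite.
- **(T2)** For a tame subset of a product space, some tame map selects a point from each nonempty fiber.
- **(T3)** A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame function on an interval is continuously differentiable outside a finite set.
- **(T4)** If all fibers of a tame set are finite, their cardinalities are bounded.
- **(T5)** A tame function on $(1,\infty)$ is either zero for large $x$ or asymptotic to $cx^s$, for some $c\ne0$ and real $s$.

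**Lemma 1.** *Let $\{(b,\theta):\theta\in\Theta_b\}$ be tame, with each $\Theta_b\subset\mathbb R^p$ open. Let $w_b(\theta)$ and $g_b(\theta)$ be vector functions that are tame in $(b,\theta)$ and continuously differentiable in $\theta$, with $g$ bounded. Where $w_b(\theta)\neq0$, put*
$$\omega_b(\theta)=\inf_v\left\{\frac{|w_b-\partial_vw_b|}{|w_b|}+|\partial_vg_b|\right\}+\sup_{\frac12\le t\le2}\inf_{\theta^*\in\Theta_b}\left\{\frac{|w_b(\theta^*)-tw_b(\theta)|}{|w_b(\theta)|}+|g_b(\theta^*)-g_b(\theta)|\right\}.$$
*There are positive $M,C,\gamma$, not depending on $b$, and sets $R_b\subset(0,\infty)$ that contain 1 and have at most $M$ elements, such that $\omega_b(\theta)\le C\operatorname{gap}(|w_b(\theta)|,R_b)^{-\gamma}$.*

**Proof of Lemma 1.**

*Step 1: a curve of worst points.* The choices $v=0$ and $\theta^*=\theta$ show that $\omega_b\le2$. Let $S_b$ be the set of positive values of $|w_b|$, and for $r\in S_b$ let
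$$\Omega_b(r)=\sup\{\omega_b(\theta):|w_b(\theta)|=r\}.$$
By (T1) and (T2), there is a map $\theta_b(r)$, tame in $(b,r)$, with $|w_b(\theta_b(r))|=r$ and $\omega_b(\theta_b(r))\ge\Omega_b(r)/2$. Put
$$u_b(r)=w_b(\theta_b(r))/r,\qquad h_b(r)=\big(u_b(r),\,g_b(\theta_b(r))\big).$$
Set $\Omega_b$, $\theta_b$ and $h_b$ to zero for $r\notin S_b$. The curve $h_b$ is bounded uniformly in $b$.

*Step 2: the sets $R_b$.* Call $r>0$ ordinary if, on a neighborhood of $r$, the indicator of $S_b$ is constant, and $\Omega_b$ and all coordinates of $\theta_b$ and $h_b$ have continuous derivatives of constant sign in $\{-1,0,1\}$. Let $R_b$ consist of 1 and the points that are not ordinary. Each $R_b$ is finite by (T3). The family is tame by (T1), so (T4) bounds its cardinalities by some $M$.

*Step 3: an integral bound.* Consider a component of $(0,\infty)\setminus R_b$ that lies in $S_b$. Parametrize it by $s=\log r\in J$, drop $b$, and let a dot denote $d/ds$. Each coordinate of $h$ is monotone and bounded on $J$. Hence $\int_J|\dot h|\,ds\le L$, with $L$ independent of $b$ and $J$.

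Take $v=\dot\theta$. Since $w=ru$ along the curve, $\partial_vw=w+r\dot u$ and $\partial_vg=\dot g$. The first term of $\omega$ is thus at most $|\dot u|+|\dot g|\le2|\dot h(s)|$.

Let $J^\circ=\{s:[s-1,s+1]\subset J\}$. For $s\in J^\circ$ take $\theta^*=\theta(tr)$. Then $w(\theta^*)-tw(\theta(r))=tr\,(u(tr)-u(r))$, so the second term of $\omega$ is at most $3\int_{s-1}^{s+1}|\dot h|$. Integrating both bounds gives
$$\int_{J^\circ}\Omega\,ds\le2(2L+6L)=16L .$$

*Step 4: a pointwise bound.* Suppose that $s\in J$ is at distance $a>1$ from $\log R_b$. Then $(s-a+1,s+a-1)\subset J^\circ$. As $\Omega$ is monotone on $J$, it is at least its value at $s$ on one half of this interval. That value is therefore at most $16L/(a-1)$. On components outside $S_b$ we have $\Omega=0$. It follows that
$$F(x)=\sup\{\Omega_b(r):(b,r)\text{ such that }\operatorname{gap}(r,R_b)\ge x\},\qquad x\ge1,$$
is at most 2 and tends to zero as $x\to\infty$. It is tame by (T1), so (T5) gives $F(x)\le Cx^{-\gamma}$. ∎

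**Proof of Theorem 1.**

*Assumption 2a.* The quantities $r,\eta,\zeta$ depend on $P$ only through $b=(Ez_i,\Gamma)$, with $\Gamma=(\operatorname{var}z_i)^{1/2}$. We may compute them as if $z_i=Ez_i+\Gamma x_i$, with $Ex_i=0$ and $\operatorname{var}x_i=I_n$. Put
$$B=\Gamma A(\theta),\qquad w=BV^{-1}\mu,\qquad \Pi=BV^{-1}B',$$
where $V=B'B$. Then $f_i-\mu=B'x_i$, $\mu=B'w$ and $W_i=w'x_i$. Hence $r=|w|$ and
$$\|W_i(\theta^*)-tW_i(\theta)\|_2=|w(\theta^*)-tw(\theta)| .$$

With a dot for $\partial_v$, we have $\Lambda_v=\dot B'BV^{-1}$ and $\tilde q_{iv}=\dot B'(I-\Pi)x_i$. Differentiating $\mu=B'w$ gives $Dv=\dot\mu-\dot B'w=B'\dot w$, so
$$|\mu-Dv|_V=|\Pi(w-\dot w)|\le|w-\dot w| .$$
Differentiating $\Pi B=B$ gives $(I-\Pi)\dot B=\dot\Pi B$, so
$$E|\tilde q_{iv}|_V^2=\operatorname{tr}(\dot\Pi BV^{-1}B'\dot\Pi)=\operatorname{tr}(\dot\Pi\,\Pi\,\dot\Pi)\le|\dot\Pi|^2 .$$

Thus $\eta+\zeta\le\omega_b$, with $g=\Pi$ and $\Theta_b=\Theta_P$. The maps $w$ and $\Pi$ are semialgebraic in $(b,\theta)$, and $|\Pi|=\sqrt k$ whatever the values of $\theta$ and $\Gamma$. Lemma 1 gives (2), with $\mathcal N(P)=\{r^{-2}:r\in R_b\}$ and $\gamma$ halved.

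*Assumption 2b.* Whenever the eigenvalues of $V(\theta)$ and $V(\theta^*)$ are bounded away from zero and infinity, we have, for $t\in[\frac12,2]$,
$$\eta(\theta)\le C\left\{\frac{|\mu-\partial_v\mu|}{|\mu|}+\|q_iv\|_2\right\}, \tag{4}$$
$$\frac{\|W_i(\theta^*)-tW_i(\theta)\|_2}{r(\theta)}\le C\left\{\frac{|\mu(\theta^*)-t\mu(\theta)|}{|\mu(\theta)|}+\|f_i(\theta^*)-f_i(\theta)\|_2\right\}. \tag{5}$$
Inequality (4) holds because $|\Lambda_v|+\|\tilde q_{iv}\|_2\le C\|q_iv\|_2$. For (5), put $\bar x=V^{-1}(f_i-\mu)$ and write
$$W_i(\theta^*)-tW_i(\theta)=(\mu(\theta^*)-t\mu(\theta))'\bar x(\theta^*)+t\mu(\theta)'(\bar x(\theta^*)-\bar x(\theta)),$$
where $\|\bar x(\theta^*)-\bar x(\theta)\|_2\le C\|f_i(\theta^*)-f_i(\theta)\|_2$.

Under Assumption 2b, $\mu$ is analytic near the closure of $\Theta$. Cauchy's estimates give $\|q_iv\|_2\le C|v|$ and $\|f_i(\theta^*)-f_i(\theta)\|_2\le C|\theta^*-\theta|$. Hence $\eta+\zeta\le C\omega$, with $w=\mu$ and $g=\theta$. Since $r/|\mu|$ is bounded away from zero and infinity, Lemma 1 gives (2). ∎

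**Proof of Theorem 2.** We first construct distributions that satisfy the moment conditions exactly. Let $\theta^*\in\Theta_{P_N}$ have $r(\theta^*)=O(N^{-1/2})$, and evaluate $\mu$, $V$ and $x=V^{-1/2}(f_i-\mu)$ at $\theta^*$. Let $\tilde x$ be $x1\{|x|\le N^{1/4}\}$ minus its mean. Assumption 1 gives $\|\tilde x-x\|_2\to0$, so $E(x\tilde x')\to I_k$. Put
$$\psi=\tilde x'\,[E(x\tilde x')]^{-1}V^{-1/2}\mu .$$
Then
$$E\psi=0,\qquad E(x\psi)=V^{-1/2}\mu,\qquad \sup|\psi|=O(N^{-1/4}),\qquad \|\psi-W_i(\theta^*)\|_2=o(N^{-1/2}).$$
For large $N$, $dQ=(1-\psi)\,dP_N$ is therefore a probability measure with $E_Qf_i(\theta^*)=0$.

Its density eventually lies in $[\frac12,\frac32]$. Variances under $Q$ are then at least half of those under $P_N$, and fourth central moments are at most 24 times as large. So $\Theta_Q=\Theta_{P_N}$, and Assumption 1 holds under $Q$ with constant $96K$. At $\theta_N$ we have $|E_Qf_i(\theta_N)|_V\le r(\theta_N)+\|\psi\|_2$, so $\delta_N$ is also bounded under $Q$.

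For $t=1$ take $\theta^*=\theta_N$. If $\zeta(\theta_N)\to0$, choose for every other $t\in[\frac12,2]$ a sequence $\theta^*$ with $\|W_i(\theta^*)-tW_i(\theta_N)\|_2=o(N^{-1/2})$. Call the resulting measures $Q_{N,t}$. Under $P_N$,
$$\sum_i\psi_i=t\sum_iW_i(\theta_N)+o_p(1),\qquad\sum_i\psi_i^2=t^2\delta+o_p(1),$$
and hence
$$\sum_i\log(1-\psi_i)=-t\sum_iW_i(\theta_N)-t^2\delta/2+o_p(1). \tag{6}$$
By Lyapunov's theorem, $\delta^{-1/2}\sum_iW_i(\theta_N)\to_dZ\sim N(0,1)$.

Take a subsequence along which the power of a test converges to its upper limit, and the test converges in distribution jointly with this sum. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), there is a function $\phi$ with values in $[0,1]$ such that the rejection probability under $Q_{N,t}$ tends to
$$\beta(t)=E\big[\phi(Z)\exp(-t\sqrt\delta Z-t^2\delta/2)\big]=E\phi(Z-t\sqrt\delta),$$
while the power under $P_N$ tends to $\beta(0)$.

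Validity gives $\beta(1)\le\alpha$, and the Neyman-Pearson lemma yields part a. Local unbiasedness gives $\beta(t)\ge\alpha$ on $[\frac12,2]$, so $\beta(1)=\alpha$ and $\beta'(1)=0$. Under these two constraints the symmetric two-sided test of a normal mean has the largest power (Lehmann and Romano, 2005, Section 4.2). Hence $\beta(0)\le G_1(\delta)$. ∎

**Standardized form of the statistics.** Let $x_{1i}=V^{-1/2}(f_i-\mu)$. Let $x_{2i}$ be an orthonormal basis, in $L^2$, of the span of all elements of $\tilde q_{iv}$, $v\in\mathbb R^p$. Then $V^{-1/2}\tilde q_{iv}=C_vx_{2i}$, where $C_v$ is linear in $v$ and $|C_v|^2=E|\tilde q_{iv}|_V^2$.

The stacked vector $x_i=(x_{1i}',x_{2i}')'$ has mean zero, identity covariance matrix and dimension at most $k(p+1)$. Its coordinates have fourth moments of at most $K$. Let $X=N^{-1/2}\sum_ix_i$ and let $S$ be the sample covariance matrix of $x_i$, both partitioned conformably. Then
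$$E|X|^2\le C,\qquad E|S-I|^2\le C/N. \tag{7}$$
Define
$$\lambda=\sqrt NV^{-1/2}\mu,\qquad Y=\lambda+X_1,\qquad U=X_2-S_{21}S_{11}^{-1}Y,$$
and define the $k\times p$ matrix $H(u)$, which is affine in $u$, by $H(u)v=\sqrt NV^{-1/2}Dv+C_vu$.

When (1) is substituted in $\hat D_N$, the term $\Lambda_vf_N$ cancels. Thus $\sqrt NV^{-1/2}\hat D_N=H(U)$, and
$$\text{GMM-AR}=|S_{11}^{-1/2}Y|^2,\qquad\text{KLM}=\big|\Pi_{S_{11}^{-1/2}H(U)}S_{11}^{-1/2}Y\big|^2 . \tag{8}$$
Moreover $|\lambda|^2=Nr^2$. For each $\eta_0>\eta(\theta)$, the definition of $\eta$ provides a nonrandom $v$ with
$$|H(u)v-\lambda|\le\eta_0(|\lambda|+|u|)\quad\text{for all }u. \tag{9}$$

**Proof of Theorem 3.** Let $\delta_N$ be bounded, and put $\rho_N=\max_u\operatorname{rank}H(u)$. It suffices to consider subsequences along which $\rho_N=\rho$, the dimension of $x_{2i}$ is constant, and $\lambda\to\lambda_\infty$. By Lyapunov's theorem and (7),
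$$(Y,U)\underset{d}{\to}(\lambda_\infty+Z_1,Z_2),$$
with independent standard normal vectors $Z_1$ and $Z_2$. If $\rho=0$, the rejection probability tends to $\alpha$ by convention. Let $\rho\ge1$.

The matrix $H$ need not converge, so we work with its projection. Let $\sigma_j(u)$ be the $j$th elementary symmetric function of the eigenvalues of $H(u)H(u)'$, with $\sigma_0=1$, and put
$$\Psi(u)=\sum_{j=1}^\rho(-1)^{j-1}\sigma_{\rho-j}(u)\,[H(u)H(u)']^j .$$
Both $\sigma_\rho$ and $\Psi$ are polynomials in $u$ of degree at most $2\rho$. The polynomial $\sigma_\rho$ is nonnegative and not identically zero. Where it is positive, $H(u)$ has rank $\rho$ and
$$\Pi_{H(u)}=\Psi(u)/\sigma_\rho(u).$$
This follows by expanding $I-\prod_j(I-HH'/l_j)$ over the nonzero eigenvalues $l_j$, compare Decell (1965). Hence $|\Psi|=\sqrt\rho\,\sigma_\rho$ on a dense set, and by continuity everywhere.

Divide $\sigma_\rho$ and $\Psi$ by $\max_{|u|\le1}\sigma_\rho(u)$. The resulting polynomials are bounded on the unit ball and have bounded degree. Along a further subsequence their coefficients converge, with limits $\sigma_\infty\not\equiv0$ and $\Psi_\infty$. The set where $\sigma_\infty>0$ has full Lebesgue measure. On this set $\Pi_\infty=\Psi_\infty/\sigma_\infty$ is an orthogonal projection of rank $\rho$, and $\Pi_{H(u)}$ converges to it locally uniformly.

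The extended continuous mapping theorem now gives $\Pr(\hat\rho=\rho)\to1$ and
$$(Y,\Pi_{H(U)})\underset{d}{\to}(\lambda_\infty+Z_1,\Pi_\infty(Z_2)).$$
Since $S_{11}\to_pI$, multiplication by $S_{11}^{-1/2}$ changes the projection on a subspace by $o_p(1)$, uniformly over subspaces. By (8),
$$(\text{KLM},\ \text{GMM-AR})\underset{d}{\to}\big(|\Pi_\infty(Z_2)(\lambda_\infty+Z_1)|^2,\ |\lambda_\infty+Z_1|^2\big). \tag{10}$$
Conditioning on $Z_2$ shows that the rejection probability tends to $E\,G_\rho(|\Pi_\infty(Z_2)\lambda_\infty|^2)$. This is at least $\alpha$, and equals $\alpha$ when $\lambda_\infty=0$. ∎

**Proof of Theorem 4.** Since $r(\theta_N)^{-2}=N/\delta_N$, condition (3) and Theorem 1 give
$$\eta(\theta_N)+\zeta(\theta_N)\to0. \tag{11}$$
The rest of the proof uses only (11), Assumption 1 and $\delta_N\to\delta$.

By (9) and $U=O_p(1)$, there are nonrandom $v_N$ with $H(U)v_N=\lambda+o_p(1)$. Thus $(I-\Pi_{H(U)})\lambda\to_p0$. Because $\delta>0$, this implies $\rho_N\ge1$ for large $N$. It also implies that $\Pi_\infty(Z_2)\lambda_\infty=\lambda_\infty$ almost surely in (10). Given $Z_2$, the limits of KLM and $\text{GMM-AR}-\text{KLM}$ are therefore independent $\chi^2(\delta,\rho)$ and $\chi^2(0,k-\rho)$ variables. Their joint law depends neither on $Z_2$ nor on the further subsequence, which proves part a.

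For part b take $Q_N=Q_{N,1}$. Since $\sum_iW_i(\theta_N)=\lambda'Y-\delta_N$, equation (6) shows that the log likelihood ratio is $\lambda'Y-\delta/2+o_p(1)$. Also,
$$Nv_N'\hat D_N'\hat V^{-1}f_N=(H(U)v_N)'S_{11}^{-1}Y=\lambda'Y+o_p(1).$$

Part c follows from part a and Theorem 2b. ∎

**Proof of Corollary 1.** Otherwise there is a sequence of triples $(N,P,\theta)$ that violate the bound, with $\operatorname{gap}(N,\mathcal N(P))\to\infty$ and $Nr(\theta)^2\to\delta\in[0,\bar\delta]$. Since $1\in\mathcal N(P)$, we have $N\to\infty$. This contradicts Theorem 3 if $\delta=0$, and Theorem 4 if $\delta>0$. ∎

**Lemma 2.** *The conditions of Theorem 5 imply Assumption 1.*

**Proof of Lemma 2.** Under Assumption 2a, the centered linear combinations lie in a fixed finite-dimensional subspace of $L^4$, on which the $L^2$ and $L^4$ norms are equivalent.

Under Assumption 2b we use Cartan's division theorem (Gunning and Rossi, 1965, Section II.D). Let $g_1,\dots,g_s$ be holomorphic on a complex neighborhood $\mathcal O$ of a point. Then there are a smaller neighborhood $\mathcal O_1$ and a constant $C$ with the following property. Each bounded holomorphic $g$ on $\mathcal O$ whose germ lies in the ideal generated by the $g_j$ equals $\sum_jh_jg_j$ on $\mathcal O_1$, with $|h_j|\le C\sup_{\mathcal O}|g|$.

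Let $\xi(a,\theta)$ be the centered linear combination of the elements of $f_i(\theta)$ and $q_i(\theta)$ with coefficient vector $a$. Fix a point with $|a|=1$ and $\theta$ in the closure of $\Theta$. For bounded random variables $\phi$ with $\|\phi\|_{4/3}\le1$, the functions $g_\phi=E[\phi\,\xi(a,\theta)]$ are holomorphic and uniformly bounded on a common neighborhood of this point.

The ring of holomorphic germs is Noetherian, so finitely many $g_{\phi_j}$ generate the ideal generated by all $g_\phi$. For real $(a,\theta)\in\mathcal O_1$, duality and the division theorem give
$$\|\xi\|_4=\sup_\phi|g_\phi|\le C\sum_j|g_{\phi_j}|\le C\Big(\sum_j\|\phi_j\|_2\Big)\|\xi\|_2 .$$
By compactness, finitely many such neighborhoods suffice. ∎

**Lemma 3.** *Let the kurtosis bound hold and put $\delta=Nr(\theta)^2>0$. There are $\eta_0>0$ and $C$, which depend only on $K$, $k$ and $p$, such that the following holds with probability at least $1-C(\delta^{-1}+N^{-1})$: $\hat V$ is nonsingular, $\text{GMM-AR}\ge\delta/2$, and, if $\eta(\theta)<\eta_0$, also $\text{KLM}\ge\delta/2$.*

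**Proof of Lemma 3.** By (7) and Chebyshev's inequality, the event $\{|X|\le\eta_0\sqrt\delta,\ |S-I|\le\eta_0\}$ has the stated probability. For small $\eta_0$, on this event $|U|\le C_1\eta_0\sqrt\delta$ and $|S_{11}^{-1/2}Y-\lambda|\le C_1\eta_0\sqrt\delta$, with an absolute constant $C_1$.

If $\eta(\theta)<\eta_0$, then (9) gives a $v$ with $|S_{11}^{-1/2}H(U)v-\lambda|\le C_2\eta_0\sqrt\delta$, where $C_2$ is also absolute. By (8), KLM is at least the squared length of the projection of $S_{11}^{-1/2}Y$ on $S_{11}^{-1/2}H(U)v$. As $|\lambda|=\sqrt\delta$, both bounds follow when $\eta_0$ is small enough. ∎

**Proof of Theorem 5.** Assumption 1 holds by Lemma 2. By Theorem 1, $\eta(\theta)<\eta_0$ whenever $0<r(\theta)<r_0$, for some $r_0>0$. Apply Lemma 3 to the KLM statistic where $r<r_0$, and to the GMM-AR statistic elsewhere. For large $N$ and all $\theta\in\Theta_P$ this gives
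$$\Pr(\theta\in\mathrm{CS}_N)\le C\{(Nr(\theta)^2)^{-1}+N^{-1}\}. \tag{12}$$

**a.** It suffices to consider sequences $\theta_N$ with $\delta_N\to\delta\in[0,\infty]$. The claim follows from Theorem 3 if $\delta=0$, from Theorem 4 if $0<\delta<\infty$, and from (12) if $\delta=\infty$.

**b.** As in Pratt (1961), expected length is the integral of the inclusion probability over $I$. Put
$$a(x)=\Phi(c_{\alpha/2}-x)-\Phi(-c_{\alpha/2}-x),\qquad b(x)=\Phi(c_\alpha-x).$$
Their integrals over $(0,\infty)$ are $c_{\alpha/2}$ and $(1-\alpha)c_\alpha+\Phi'(c_\alpha)$, so the claimed bound is $\int b/\int a$. For $Z\sim N(x,1)$,
$$(\log b)'(x)-(\log a)'(x)=E[Z\mid Z\le c_\alpha]-E[Z\mid|Z|\le c_{\alpha/2}]\le0,$$
because raising either truncation point raises a truncated mean. Hence $b/a$ decreases from its value 1 at zero.

By (T3), the zeros of $r$ in $I$ form a finite union of points and intervals. Suppose that this set has length $l>0$. Theorem 3 and (12) show that the expected length of $\mathrm{CS}_N\cap I$ tends to $(1-\alpha)l$. By validity and Fatou's lemma, that of $\mathrm C_N\cap I$ has a lower limit of at least $(1-\alpha)l$. The claim follows in this case.

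Otherwise there are finitely many zeros. On each side within $I$ of a zero $\theta_0$, (T5) gives $r(\theta)\sim c|\theta-\theta_0|^j$ with $c>0$. Here $j\ge1$, since $r$ is Lipschitz on $I$. By (12), the part of $I$ outside small one-sided neighborhoods of the zeros contributes $O(N^{-1})$ to the expected length of $\mathrm{CS}_N\cap I$.

On one such neighborhood, substitute $|\theta-\theta_0|=yN^{-1/(2j)}$. For fixed $y>0$, $\Pr(\theta\in\mathrm{CS}_N)\to a(cy^j)$ by Theorem 4. Since $r$ is bounded on $I$, (12) bounds this probability by the integrable function $\min(1,Cy^{-2j})$. By Theorem 2a, $\liminf\Pr(\theta\in\mathrm C_N)\ge b(cy^j)$.

Now let $j$ be the largest exponent that occurs. Dominated convergence and Fatou's lemma give, with the same constant $c_0>0$,
$$N^{1/(2j)}E\operatorname{length}(\mathrm{CS}_N\cap I)\to c_0\int_0^\infty a(x)x^{1/j-1}dx,$$
$$\liminf N^{1/(2j)}E\operatorname{length}(\mathrm C_N\cap I)\ge c_0\int_0^\infty b(x)x^{1/j-1}dx .$$
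The functions $b/a$ and $x^{1/j-1}$ are both nonincreasing. Their covariance under the density proportional to $a$ is therefore nonnegative, so the ratio of the second integral to the first is at least $\int b/\int a$. ∎

**Proof of Theorem 6.** Assumption 1 holds by Corollary 2. Premultiplying $f_i(\theta)$ by a nonsingular, continuously differentiable matrix function of $\theta$ premultiplies $\hat D_N$, $D$ and $\tilde q_{iv}$ by the same matrix. It leaves both statistics and $r,\eta,\zeta$ unchanged. We first use this to choose convenient moments.

*Step 1: the moments.* Drop the index $i$ and the subscript of $\tau_N$. Put
$$\epsilon=1-\theta,\qquad \xi=y_1/\tau,\qquad a=\arctan(\epsilon\tau),\qquad h_t=\Delta y_t-\theta\Delta y_{t-1}.$$
The Dif moments are $y_sh_t$ for $1\le s\le t-2$. The others are $\mathrm{NL}_t=(y_t-\theta y_{t-1})h_{t-1}$ for $t\ge4$, and $\mathrm{Lev}_t=(y_t-\theta y_{t-1})\Delta y_{t-1}$ for $t\ge3$. The AS moments are a nonsingular transformation of
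$$\xi h_t\ \ (t\ge3),\qquad\Delta y_s\,h_t\ \ (2\le s\le t-2),\qquad\Big(\Delta y_t+\epsilon\sum_{s=2}^{t-1}\Delta y_s\Big)h_{t-1}\ \ (t\ge4). \tag{13}$$
Since $\mathrm{Lev}_t=\mathrm{NL}_t+\theta\,\mathrm{Lev}_{t-1}+\theta\Delta y_{t-2}h_t$, the Sys moments are a nonsingular transformation of (13) and
$$\cos a\cdot\mathrm{Lev}_3=\cos a\,(\Delta y_3+\epsilon\Delta y_2)\Delta y_2+\sin a\ \xi\Delta y_2 . \tag{14}$$

*Step 2: the covariance matrix.* Put $\kappa=1-\theta_{0,N}$ and $d_N=\kappa\operatorname{var}(u_1)$. We have
$$\Delta y_t=u_t-\kappa\sum_{s=1}^{t-1}\theta_{0,N}^{\,t-1-s}u_s ,$$
so $\|\Delta y_t-u_t\|_4=O(\sqrt\kappa)$. When $\epsilon\to0$, the moments therefore differ by $o(1)$ in $L^2$ from
$$\xi(u_t-u_{t-1}),\qquad u_s(u_t-u_{t-1}),\qquad u_t(u_{t-1}-u_{t-2}),\qquad\cos a\ u_2u_3+\sin a\ \xi u_2 . \tag{15}$$
The products $\xi u_t$ and $u_su_t$, for $s<t$ and indices from 2 to $T$, are orthonormal. Call a linear combination a contrast if its coefficients sum to zero. The first group in (15) is a basis of the contrasts of the $\xi u_t$. The next two groups link all pairs $(s,t)$ and have $\binom{T-1}2-1$ elements, so they form a basis of the contrasts of the $u_su_t$. The last variable is outside the span of these groups for every $a\in[-\pi/2,\pi/2]$. The eigenvalues of $V$ are thus bounded away from zero and infinity.

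*Step 3: the mean.* We have $E(\Delta y_s\Delta y_t)=1\{s=t\}+O(\kappa)$ and
$$E(\xi\Delta y_t)=-\theta_{0,N}^{\,t-2}d_N/\tau=O(\sqrt\kappa),\qquad E(\xi h_t)=(\epsilon-\kappa)E(\xi\Delta y_{t-1}).$$
With $\iota$ a vector of ones, the four groups have mean
$$\mu=\big(0,\ 0,\ \epsilon^2\iota',\ (1-d_N)\epsilon\cos a\big)'+O(\kappa+|\epsilon|\sqrt\kappa), \tag{16}$$
where the last entry is absent for the AS moments. Also,
$$\epsilon\,\partial_\epsilon a=\sin a\cos a,\qquad\epsilon\,\partial_\epsilon(\epsilon\cos a)=\epsilon\cos^3a,$$
and $|\epsilon|\cos a$ has the order of $\min(|\epsilon|,1/\tau)$. The bound on the remainder in (16) continues to hold after applying $\epsilon\partial_\epsilon$. If $\epsilon\to0$ and $\delta_N$ is bounded, (16) gives $\epsilon=O(N^{-1/4})$, so the remainder is $o(N^{-1/2})$.

*Step 4: part a.* In cases 1 and 2, the last entry in (16) is absent or $o(N^{-1/2})$, so $|\epsilon|$ has exact order $N^{-1/4}$. In case 2 this implies $|\epsilon|\tau\to\infty$. Put $j=2$ in these cases. In case 3, the last entry forces $|\epsilon|$ to have exact order $N^{-1/2}$, and $\epsilon\tau\to0$. Put $j=1$ in this case.

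Whenever (14) is present, $\sin a\cos a\to0$. Hence $\|\epsilon\partial_\epsilon f_i\|_2\to0$ in all three cases, uniformly between $\epsilon/2$ and $2\epsilon$. By (16),
$$(\epsilon/j)\,\partial_\epsilon\mu=\mu+o(N^{-1/2}),\qquad\mu(t^{1/j}\epsilon)=t\mu(\epsilon)+o(N^{-1/2}),$$
uniformly over $t\in[\frac12,2]$. Inequalities (4) and (5) give (11), from which the conclusions of Theorem 4 follow.

Now let $\epsilon=-eN^{-1/4}$. The limits of $\sqrt N\mu$ for the second and third groups in (15) result from assigning the mean $e^2s$ to $u_su_t$, $s<t$. The noncentrality of these groups is the squared length of the projection of this mean vector on the contrasts:
$$e^4\sum_{2\le s<t\le T}(s-\bar s)^2=e^4\binom{T-1}2\frac{T(T-3)}{18}=\delta_T(e),$$
where $\bar s$ is the average of $s$ over the pairs. In cases 1 and 2 the other moments contribute nothing.

*Step 5: part b.* Here $\cos a\to0$, so the limit of $V$ is block diagonal between the products $u_su_t$ and the products $\xi u_t$. The former block contributes $\delta_T(e)$. The latter spans all $T-1$ products $\xi u_t$. Since $\epsilon\cos a=(\sin a)/\tau$, its limit in $\sqrt N\mu$ results from assigning the mean $(1-d_2)\sqrt\ell$ to each of them. It therefore contributes $(T-1)(1-d_2)^2\ell$.

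Choose $v$ so that $\partial_v=(\epsilon/2)\partial_\epsilon$. Again $\|q_iv\|_2\to0$, and $\sqrt N\partial_v\mu\to(0,0,e^2\iota',0)'$ because $\sqrt N\epsilon\cos^3a\to0$. Hence $H(U)v\to_p\lambda_0$, where $\lambda_0$ is the limit of $V^{-1/2}(0,0,e^2\iota',0)'$. Block diagonality gives $\lambda_0'\lambda_\infty=|\lambda_0|^2=\delta_T(e)$. By (8),
$$\text{KLM}=(\lambda_0'Y)^2/|\lambda_0|^2+o_p(1)\underset{d}{\to}\chi^2(\delta_T(e),1).\qquad∎$$

## References

Ahn, S.C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. *Journal of Econometrics* **68**, 5–27.

Andrews, D.W.K. and P. Guggenberger (2017). Asymptotic size of Kleibergen's LM and conditional LR tests for moment condition models. *Econometric Theory* **33**, 1046–1080.

Andrews, D.W.K., M.J. Moreira and J.H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* **74**, 715–752.

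Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. *Review of Economic Studies* **58**, 277–297.

Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* **68**, 29–51.

Armstrong, T.B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–683.

Blundell, R. and S. Bond (1998). Initial conditions and moment restrictions in dynamic panel data models. *Journal of Econometrics* **87**, 115–143.

Bun, M.J.G. and F. Kleibergen (2021). Identification robust inference for moments based analysis of linear dynamic panel data models. arXiv:2105.08346.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* **34**, 305–334.

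D'Acunto, D. and K. Kurdyka (2005). Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Annales Polonici Mathematici* **87**, 51–61.

Das Gupta, S. and M.D. Perlman (1974). Power of the noncentral F-test: Effect of additional variates on Hotelling's T²-test. *Journal of the American Statistical Association* **69**, 174–180.

Decell, H.P. (1965). An application of the Cayley-Hamilton theorem to generalized matrix inversion. *SIAM Review* **7**, 526–528.

Dovonon, P., Y.F. Atchadé and F. Doko Tchatoka (2022). Efficiency bounds for moment condition models with mixed identification strength. Working paper.

Dovonon, P., A.R. Hall and F. Kleibergen (2020). Inference in second-order identified models. *Journal of Econometrics* **218**, 346–372.

Dovonon, P. and E. Renault (2013). Testing for common conditionally heteroskedastic factors. *Econometrica* **81**, 2561–2586.

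Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* **37**, 979–1012.

Gunning, R.C. and H. Rossi (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* **73**, 1103–1123.

Kruiniger, H. (2026). Uniform Quasi ML based inference for the panel AR(1) model. arXiv:2508.20855.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier* **48**, 769–783.

Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.

Lehmann, E.L. and J.P. Romano (2005). *Testing Statistical Hypotheses*, third edition. Springer.

Moreira, M.J., G. Ridder and M. Sharifvaghefi (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.

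Pratt, J.W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* **56**, 549–567.

Staiger, D. and J.H. Stock (1997). Instrumental variables regression with weak instruments. *Econometrica* **65**, 557–586.

Stock, J.H. and J.H. Wright (2000). GMM with weak identification. *Econometrica* **68**, 1055–1096.

van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal* **84**, 497–540.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Whitney, H. (1965). Tangents to an analytic variety. *Annals of Mathematics* **81**, 496–549.
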